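# GLOBAL RECOVERY AND SHARP SAMPLE COMPLEXITY OF ADAPTIVELY SMOOTHED IRLS FOR UNCONSTRAINED $\ell_q$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteratively reweighted least squares algorithm of [Lai, Xu, and Yin, *SIAM J. Numer. Anal.*, 51 (2013), pp. 927–957] with its original update of the smoothing parameter. Their main theorem bounds the error by a multiple of $\sqrt\lambda$ plus the tail of the computed vector. We first replace $\sqrt\lambda$ by the optimal power $\lambda^{1/(2-q)}$ and allow noise. We then remove the tail, which gives a global recovery theorem for every $0<q<1$. For an $m\times N$ Gaussian matrix, all $t$-sparse vectors are recovered from all admissible starting points once $m\gtrsim t\,(N/m)^{2(1-q)/(2-q)}(1+\log(N/m))$, and this condition is sharp up to a constant factor. The improved power of $\lambda$ also holds for low-rank matrices.

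**Key words.** compressed sensing, iteratively reweighted least squares, $\ell_q$ minimization, global recovery, sample complexity

**AMS subject classifications.** 65K10, 90C26, 94A12

## 1. Introduction

A basic task in compressed sensing is to compute a sparse vector $x^o\in\mathbb R^N$ from $b=Ax^o+e$, where $A\in\mathbb R^{m\times N}$, $m<N$, and $e$ is noise. Iteratively reweighted least squares (IRLS) does so by minimizing a smoothed $\ell_q$ quasi-norm while the smoothing is reduced [4, 5].

The convex case $q=1$ is well understood. Under a null space property, the work [5] proves convergence to $x^o$, [1] weakens the assumptions by changing the smoothing rule, and [12] obtains a global linear rate. Stability results appear in [2, 3], and rates for the nuclear norm in [11].

For $q<1$, the recovery guarantees known to us are local or depend on the outcome of the run. Superlinear convergence near the solution is shown in [5, 15]. The papers [5, 7] identify the limit provided that the smoothing parameter tends to zero, which is the event one would like to prove. A global nonconvex result is available for the different problem of robust subspace recovery [14].

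Lai, Xu, and Yin [13] consider the unconstrained objective

$$
\mathcal L(x,\epsilon)=\sum_{i=1}^N(x_i^2+\epsilon^2)^{q/2}+\frac1{2\lambda}\|Ax-b\|^2 \tag{1.1}
$$

and tie $\epsilon$ to the $(s+1)$th largest entry of the iterate. Suppose that $e=0$, $x^o$ is $s$-sparse, and $\delta_{2s}<1$. Their Theorem 2.2 provides a limit point $x^*$ with

$$
\|x^*-x^o\|\le C_1\sqrt\lambda+C_2\,\sigma_s(x^*), \tag{1.2}
$$

where $\sigma_s(x^*)$ is the distance from $x^*$ to the $s$-sparse vectors. The last term is known only after the computation, so (1.2) does not say that the algorithm finds $x^o$.

### 1.1. Contributions

We improve (1.2) in three ways, without changing the iteration or its smoothing rule.

1. Under the same hypotheses, $\sqrt\lambda$ can be replaced by $\lambda^{1/(2-q)}$, and by no higher power (Theorem 2.2). This power is known for points whose objective value is at most that of $x^o$ [10], but the iterates are not known in advance to reach that set.
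2. The tail term can be dropped when the true sparsity is a small enough fraction of $s$ (Theorem 2.3). No closeness of the starting point to $x^o$ is assumed.
3. For Gaussian matrices, we determine up to a constant factor how many measurements are needed to drop the tail term for all admissible starts (Theorem 3.2). This is our main result. For $q=1/2$, the number is $t^{3/5}N^{2/5}$ up to a logarithm.

The difficulty in the third result is that $\epsilon$ may fall abruptly. Entries on and off the true support can then both grow doubly exponentially. We show that the true entries reduce the residual within a bounded number of steps, before too many false entries have become large.

### 1.2. Notation

Unmarked norms are Euclidean for vectors and spectral for matrices. The columns of $A$ are $a_i$. For an index set $T$, $A_T$ is a column submatrix and $x_T$ is the restriction of $x$, padded with zeros when needed. We write $r(x)$ for the nonincreasing rearrangement of $(|x_i|)$, and we put $\nu=1+\|A\|^2$. Throughout, $x^o$ is supported on a set $S$ with $|S|=t$ and $1\le t\le s$. The positive constants $c,C$ may change from line to line.

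### 1.3. Organization

Section 2 contains the deterministic results. Section 3 treats Gaussian measurements, and section 4 treats low-rank matrices.

## 2. Unconstrained $\ell_q$ minimization under restricted isometry

We recall the algorithm, allowing any $\epsilon_0>0$; the choice in [13] is $\epsilon_0=1$.

> **Algorithm 2.1** (IRucLq-v [13]). Choose $\lambda>0$, $q\in(0,1]$, $\alpha\in(0,1)$, $\epsilon_0>0$, and $x^{(0)}$ with $Ax^{(0)}=b$. For $k=0,1,\dots$, let $W_k=\operatorname{Diag}\big[(\epsilon_k^2+(x_i^{(k)})^2)^{q/2-1}\big]$ and compute
> $$(A^\top A+q\lambda W_k)\,x^{(k+1)}=A^\top b,\qquad \epsilon_{k+1}=\min\{\epsilon_k,\ \alpha\, r(x^{(k+1)})_{s+1}\}.$$
> Stop if $\epsilon_{k+1}=0$.

Let $\epsilon_*$ be the limit, or the last value, of $\epsilon_k$. An *output* is any limit point of the iterates, or the last iterate if the algorithm stops. An index $k\ge1$ is a *drop* if $\epsilon_k<\epsilon_{k-1}$, in which case $\epsilon_k=\alpha r(x^{(k)})_{s+1}$.

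We use the following facts from [13, Lemma 2.4 and Theorem 2.2], whose proofs hold for any $b$. The values $\mathcal L(x^{(k)},\epsilon_k)$ are nonincreasing and the iterates are bounded. If $\epsilon_*>0$, every output is a critical point of $\mathcal L(\cdot,\epsilon_*)$. If $\epsilon_*=0$, some output is $s$-sparse.

**Definition 2.1.** The restricted isometry constant of order $j$ is $\delta_j=\max_{|T|\le j}\|A_T^\top A_T-I\|$.

### 2.1. Error bounds and global recovery

**Theorem 2.2.** *Let $0<q\le1$ and $\delta_{s+t}<1$. Every output $x^*$ satisfies*

$$
\|x^*-x^o\|\le C\big(\lambda^{1/(2-q)}+\|e\|+\sigma_s(x^*)\big), \tag{2.1}
$$

*where $C$ depends only on $A,s,t,q,\alpha$ and an upper bound for $\|x^{(0)}\|_q/\epsilon_0$.*

**Theorem 2.3.** *Let $0<q\le1$, $\ell\ge s$, and $\delta_{\ell+t}\le\delta<1$. There is $c>0$, depending only on $q,\alpha,\delta$ and upper bounds for $\|A\|$ and $N/\ell$, with the following property. If $t\le cs$ and $\alpha r(x^{(0)})_{\ell+1}\le\epsilon_0$, then every output satisfies*

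$$
\|x^*-x^o\|\le C\big(\lambda^{1/(2-q)}+\|e\|\big), \tag{2.2}
$$

*where $C$ is independent of $x^o,e,\lambda,x^{(0)}$, and $\epsilon_0$.*

As in [13], the constants $C$ in these bounds may depend on the dimensions.

*Remark 2.1.* The power of $\lambda$ is optimal. Suppose that $N-m\ge s$ and any $m$ columns of $A$ are independent. Take $e=0$, $x^{(0)}=A^\dagger b$, $\epsilon_0=1$, and $\|x^o\|=\gamma\lambda^{1/(2-q)}\le1$. Every iterate has at least $N-m+1$ nonzeros, so the algorithm never stops. Comparing the least squares subproblems with the candidates $x^o$ and $0$ gives $\|x^{(1)}\|\le\sqrt2\|x^o\|$ and $\|Ax^{(k+1)}-b\|\le\|b\|$. Since $\epsilon_k\le\|x^{(k)}\|$ for $k\ge1$,

$$
\|x^{(k+1)}\|\le \frac{2\|A\|^2\|x^o\|}{q\lambda}\,\|x^{(k)}\|^{2-q}\qquad(k\ge1).
$$

For a small fixed $\gamma>0$, the iterates therefore tend to zero, and the error is $\gamma\lambda^{1/(2-q)}$.

*Remark 2.2.* Theorem 2.3 covers the choice $s=\lfloor m/2\rfloor$, $\alpha=0.9$ of [13] when $A$ has independent $\mathcal N(0,1/m)$ entries and $N/m$ is bounded. Indeed, a fixed set of $\lfloor3m/4\rfloor$ columns has a singular value below $\varepsilon$ with probability at most $(C\varepsilon)^{m/4}$ [9, Proposition A.3], and there are at most $2^N$ such sets. Dividing $A,b,\lambda$ by $\|A\|,\|A\|,\|A\|^2$ leaves the iterates unchanged. After this rescaling, with high probability, the theorem applies with $\ell=s$ to all $t\le cm$.

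We work in scaled variables. Put

$$
\phi(z)=\frac{(1+z^2)^{q/2}-1}{q},\qquad d(z)=(1+z^2)^{1-q/2},\qquad\text{so that}\quad \phi'(z)=\frac z{d(z)}.
$$

We use freely the elementary bounds

$$
|\phi'|\le1,\quad \phi''\le1,\quad \phi'^2\le2\phi,\quad z\phi'(z)\ge q\phi(z),
$$
$$
c\min\{z^2,|z|^q\}\le\phi(z)\le z^2/2,\qquad |\phi(z)-\phi(w)|\le|z-w|^q/q.
$$

To a vector $x$ *at scale* $\epsilon>0$ we attach

$$
z=\frac x\epsilon,\quad z^o=\frac{x^o}\epsilon,\quad h=z-z^o,\quad \mu=q\lambda\epsilon^{q-2},\quad y=\frac{b-Ax}{q\lambda\epsilon^{q-1}},\quad u=A^\top y.
$$

Thus $Ah=e/\epsilon-\mu y$. The energy and the off-support energy are

$$
E(z)=\sum_i\big(\phi(z_i)-\phi(z_i^o)\big)+\frac\mu2\|y\|^2,\qquad \Phi(z)=\sum_{i\notin S}\phi(z_i).
$$

At a fixed scale, $E$ differs from $\mathcal L/(q\epsilon^q)$ by a constant. Let $E_k$ be the energy of $x^{(k)}$ at scale $\epsilon_k$. We call a scale *coarse* if $\mu\le1$ and $\|e\|\le\epsilon$.

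One least squares step $z\mapsto z^+$ at a fixed scale satisfies $z_i^+=d(z_i)u_i^+$. Its fixed points are the critical points of $E$, that is, the solutions of $u=\phi'(z)$. By concavity, $\phi(w)\le\phi(z)+(w^2-z^2)/(2d(z))$, and $z^+$ minimizes the resulting convex quadratic majorant of $E$. Hence $E\le E(z)$ on the whole segment from $z$ to $z^+$. Also, as in [13, Lemma 2.4],

$$
E(z)-E(z^+)\ge\frac12\sum_i\frac{(z_i^+-z_i)^2}{d(z_i)}\ge\frac12\|u^+-\phi'(z)\|^2. \tag{2.3}
$$

**Lemma 2.4.** *Let $T\supset S$ and $\delta_{|T|}\le\delta<1$. At a coarse scale, with $C=C(\delta)$,*

$$
\|h_T\|\le(1-\delta)^{-1/2}\big(1+\mu\|y\|+\|A\|\,\|z_{T^c}\|\big), \tag{2.4}
$$
$$
E(z)\le\|z_{T^c}\|^2+\mu\|y\|^2+C\nu|T|. \tag{2.5}
$$

*Proof.* The identity $A_Th_T=e/\epsilon-\mu y-Az_{T^c}$ gives (2.4). Insert (2.4) into $E\le\frac12\|z_{T^c}\|^2+\sqrt{|T|}\,\|h_T\|+\frac\mu2\|y\|^2$ and use Young's inequality to get (2.5). $\square$

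Take for $T$ the union of $S$ and the indices of the $s$ largest entries of $z$. Since $\phi$ is Lipschitz, (2.4) shows that, if $\delta_{s+t}<1$, then at every coarse scale

$$
\|h\|+\Big|E(z)-\frac\mu2\|y\|^2\Big|\le C\big(1+\mu\|y\|+\sigma_s(z)\big),\qquad C=C(A,s,t). \tag{2.6}
$$

The next lemma controls the residual at drops.

**Lemma 2.5.** *Let $\delta_{s+t}<1$, and suppose that $x^{(0)}$ has energy at most $\bar E$ at every coarse scale $\epsilon\ge\epsilon_0$. There are $B\ge1$ and $C$, depending only on $A,s,t,q,\alpha,\bar E$, such that the following statements hold with*

$$
\tau=\max\big\{(q\lambda B^2)^{1/(2-q)},\ B\|e\|\big\}.
$$

(a) *We have $\|y\|\le B$ and $\mu\|y\|^2\le1$ for every fixed point at a scale $\epsilon\ge\tau$. The same holds for $x^{(k)}$ at scale $\epsilon_k$ whenever $k$ is a drop with $\epsilon_k\ge\tau$.*

(b) *If $\epsilon_*<\tau$, every output has energy at most $C$ at scale $\tau$.*

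*Proof.* For any $B\ge1$, all scales $\epsilon\ge\tau$ are coarse and have $\mu\le B^{-2}$. Because $b$ is in the range of $A$, so is $y$, and hence $\|y\|\le C\|u\|$. In particular, $\|y\|^2\le C_1$ at every fixed point.

Let $k+1$ be a drop with $\epsilon_k$ coarse. At scale $\epsilon_k$ the new iterate has $r(z^+)_{s+1}\le1/\alpha$. Thus (2.6) gives $E(z^+)\ge-C(1+\|y^+\|)$, and (2.3) gives $\|y^+\|^2\le C(1+\max\{E_k,0\}+\|y^+\|)$. After enlarging $C_1\ge1$,

$$
\|y^+\|^2\le C_1(1+\max\{E_k,0\}). \tag{2.7}
$$

Lowering the scale of a given $x$ does not increase $\|y\|$. Moreover, by (2.6), at a coarse scale

$$
r(z)_{s+1}\le1/\alpha\quad\Longrightarrow\quad E(z)\le C_2(1+\mu\|y\|^2). \tag{2.8}
$$

Neither $C_1$ nor $C_2$ depends on $B$. Set $E^*=\max\{\bar E,2C_2\}$ and $B^2=C_1(1+E^*)$. Then $E_k\le E^*$ as long as $\epsilon_k\ge\tau$, by induction: use (2.3) if there is no drop, and (2.7)–(2.8) if there is one. Part (a) follows.

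For (b), let $k_1$ be the first index with $\epsilon_{k_1}<\tau$. The energy of $x^{(k_1)}$ at scale $\tau$ is at most $E^*$. This is the hypothesis if $k_1=0$, and it follows from (2.7)–(2.8) otherwise. For $k\ge k_1$,

$$
\mathcal L(x^{(k)},\tau)\le\mathcal L(x^{(k)},\epsilon_k)+N\tau^q\le\mathcal L(x^{(k_1)},\tau)+N\tau^q .
$$

So (b) holds with $C=E^*+N/q$. $\square$

*Proof of Theorem 2.2.* Lemma 2.5 applies with $\bar E=\|x^{(0)}\|_q^q/(q\epsilon_0^q)$. Consider an output at scale $\tau$. If $\epsilon_*\ge\tau$, it is a fixed point at scale $\epsilon_*$, so $\|y\|\le B$ and $\mu\|y\|\le1$ at scale $\tau$. If $\epsilon_*<\tau$, part (b) and (2.6) give

$$
(\mu\|y\|)^2\le\mu\|y\|^2\le C\big(1+\mu\|y\|+\sigma_s(z)\big).
$$

In both cases $\mu\|y\|\le C(1+\sigma_s(z))$. Then (2.6) gives $\|h\|\le C(1+\sigma_s(z))$, and multiplying by $\tau$ proves (2.1). $\square$

To remove the tail we need a lower bound for the energy. Its proof uses the usual block decomposition; see, e.g., [8].

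**Lemma 2.6.** *Let $\delta_{s+t}\le\delta<1$. There are $c_0,C$, depending only on $q,\delta$, such that $t\le c_0s$ implies $\Phi(z)\le2E(z)+C\nu t$ for all $z$ at every coarse scale.*

*Proof.* Put $\Psi=\Phi+\frac\mu2\|y\|^2$. Then $\Psi\le E+\|h_S\|_q^q/q$ and $\|Ah\|\le1+\sqrt{2\Psi}$. Write $z_{S^c}=v+w$, where $w$ collects the entries of modulus greater than one. We have $\|v\|^2+\|w\|_q^q\le C\Psi$.

Split $w$ into blocks $w_1,w_2,\dots$ of $s$ entries in order of decreasing modulus. Then $\sum_{j\ge2}\|w_j\|\le s^{1/2-1/q}\|w\|_q$, so

$$
\|h_S\|\le C\|A(h_S+w_1)\|\le C\big(1+\sqrt{\nu\Psi}+s^{1/2-1/q}\Psi^{1/q}\big).
$$

By the inequalities of Hölder and Young, for small $c_0$,

$$
\frac1q\|h_S\|_q^q\le C\Big(t+t^{1-q/2}(\nu\Psi)^{q/2}+(t/s)^{1-q/2}\Psi\Big)\le\frac12\Psi+C\nu^{q/(2-q)}t.
$$

Since $q/(2-q)\le1$, the lemma follows. $\square$

*Proof of Theorem 2.3.* At $x^{(0)}$ we have $y=0$. By (2.5), Lemma 2.5 therefore applies with $\bar E=CN$.

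*Case 1: $\epsilon_*<\tau$.* By Lemmas 2.5(b) and 2.6, every output has $\Phi\le C$ at scale $\tau$. Hence $\sigma_s(z)\le\|z_{S^c}\|\le C$, and the proof of Theorem 2.2 gives (2.2). This case needs only $t\le c_0s$.

*Case 2: $\epsilon_*\ge\tau$.* We show that this case cannot occur. Here constants depend only on the quantities allowed for $c$.

By (2.5) and Lemma 2.5(a), $E_k\le CN$ at $k=0$ and at all drops. By (2.3), this holds for all $k$. An output $z$ at scale $\epsilon_*$ is thus a fixed point with $\Phi(z)\le CN$ and $r(z)_{s+1}\ge1/\alpha$.

Let $T$ consist of $S$ and the indices of the $\ell$ largest entries outside $S$. For $i\notin T$ we have $\phi(z_i)\le CN/\ell$, so $z_i^2\le C\phi(z_i)$. Now (2.4) gives $\|h_S\|\le C(1+\sqrt\Phi)$. Furthermore,

$$
\langle\phi'(z),h\rangle=\langle y,Ah\rangle\le\|y\|\,\|e\|/\epsilon_*\le1 .
$$

Consequently $q\Phi\le\sum_{i\notin S}z_i\phi'(z_i)\le1+\sqrt t\,\|h_S\|$, which yields $\Phi\le Ct$. But $\Phi\ge(s+1-t)\phi(1)$, a contradiction when $c$ is small. $\square$

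### 2.2. Local convergence behavior

For a fixed signal and small $\lambda$, the bound (2.2) improves itself. A path of local minimizers with error $O(\lambda)$ is constructed in [10]. The next result shows that the algorithm reaches this accuracy.

**Corollary 2.7.** *Let $q<1$, $e=0$, $\delta_t<1$, and $S=\operatorname{supp}x^o$. Suppose that (2.2) holds. For all sufficiently small $\lambda$, if the algorithm does not stop, then $\epsilon_*=0$ and the whole sequence converges. Its limit has support $S$ and satisfies*

$$
\|x^*-x^o\|\le\frac{2q\lambda}{1-\delta_t}\Big(\sum_{i\in S}|x_i^o|^{2q-2}\Big)^{1/2}.
$$

*Proof.* Constants here may depend on $A$ and $x^o$, but not on $\lambda$. For large $k$, $\|x^{(k)}-x^o\|\le C\lambda^{1/(2-q)}$ and $\epsilon_k\le M_k:=\|x^{(k)}_{S^c}\|_\infty$. Hence $\|W_kx^o\|\le C$, and $\lambda(W_k)_{ii}\ge c$ for $i\notin S$. Since $\delta_t<1$, it follows that $A^\top A+q\lambda W_k\succeq cI$. The equation

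$$
(A^\top A+q\lambda W_k)(x^{(k+1)}-x^o)=-q\lambda W_kx^o
$$

gives $\|x^{(k+1)}-x^o\|\le C\lambda$. Its rows outside $S$ then give $M_{k+1}\le CM_k^{2-q}$. So $M_k\to0$ when $\lambda$ is small.

Every limit point is therefore a critical point of $\|x_S\|_q^q+\|A_S(x_S-x_S^o)\|^2/(2\lambda)$ in the box $|x_i-x_i^o|\le|x_i^o|/2$. For small $\lambda$ this function is strictly convex on the box, so the limit point is unique. Its optimality condition gives the stated bound. $\square$

## 3. Unconstrained $\ell_q$ minimization with Gaussian measurements

In this section $0<q<1$, and $A$ has independent $\mathcal N(0,1/m)$ entries. Put

$$
n=\frac Nm,\qquad L=1+\log n,\qquad H=\sqrt{m/L},\qquad \theta=\frac{2(1-q)}{2-q}\in(0,1).
$$

**Definition 3.1.** Fix $K\ge1$. A start with $Ax^{(0)}=b$ is *admissible* if

$$
\alpha\,r(x^{(0)})_{2s+1}\le\epsilon_0\qquad\text{and}\qquad\alpha\,\sigma_{2s}(x^{(0)})\le K\epsilon_0\sqrt{N/L}.
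$$

These conditions can be checked without knowing $x^o$. Every feasible $x^{(0)}$ satisfies them when $\epsilon_0$ is large enough.

**Theorem 3.2.** *There are $c_1,C_*,n_1>0$, depending only on $q,\alpha,K$, with the following property. Let $1\le s\le c_1m/L^2$. With probability at least $1-2(s/N)^s-3\exp(-m)$, both statements below hold for all $1\le t\le c_1s$.*

(i) *If*
$$t\le c_1\frac m{n^\theta L},$$
*then (2.2) holds for every $t$-sparse $x^o$, every $e$, every $\lambda>0$, every admissible start, and every output.*

(ii) *If $n\ge n_1$ and*
$$t\ge C_*\frac m{n^\theta L},$$
*then, with $e=0$, there are a $t$-sparse $x^o$ and an admissible start with $\epsilon_0=1$ at which the algorithm fails: for all sufficiently small $\lambda$ and all $k$, we have $\epsilon_k=1$ and $\|x^{(k)}-x^o\|\ge\sqrt{s+1}$.*

*Remark 3.1.* One can take $s=\lfloor c_1m/L^2\rfloor$, which requires no knowledge of $t$. Since $L=o(n^\theta)$, the restriction $t\le c_1s$ then affects only the constant in (i), and the range in (ii) is nonempty for large $n$ and $s$. The threshold is

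$$
m\asymp(tL)^{\frac{2-q}{4-3q}}\,N^{\frac{2-2q}{4-3q}}.
$$

*Remark 3.2.* By Lemma 3.3(b) and (c) below, the pseudoinverse start $A^\dagger b$ is admissible, with an absolute constant $K$, whenever $\epsilon_0\ge\alpha r(A^\dagger b)_{s+1}$. Part (ii) concerns the worst admissible start. We do not claim that the pseudoinverse start fails at the same threshold.

### 3.1. Recovery below the threshold

We first collect what is needed from $A$. Let $\chi_j=j(1+\log(N/j))/m$, which is increasing on $0<j\le N$. Part (c) of the next lemma is a variant of the Gaussian quotient property [16].

**Lemma 3.3.** *With the probability stated in Theorem 3.2, and with an absolute constant $C$:*

(a) *$\delta_j\le C(\sqrt{\chi_j}+\chi_j)$ for $s\le j\le N$;*

(b) *$\|AA^\top-nI\|\le C\sqrt n$;*

(c) *if $n\ge C$, then $r(A^\top y)_m\ge\|y\|/(2H)$ for all $y\in\mathbb R^m$.*

*Proof.* For $p\ge p'$, the singular values of a standard Gaussian $p\times p'$ matrix lie within $\sqrt{p'}+v$ of $\sqrt p$, except with probability $2\exp(-v^2/2)$ [6, Theorem II.13]. Taking $v^2=2m$ gives (b). For (a), take $v^2=6m\chi_j$ and use $\binom Nj\le\exp(m\chi_j)$. The total failure probability in (a) is at most $2\sum_{j\ge s}\exp(-2m\chi_j)\le2(s/N)^s$.

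For (c), fix a unit vector $y$. For large $n$, each event $|a_i^\top y|\ge1/H$ has probability at least $n^{-3/4}$. By Chernoff's bound, at least $2m$ of them occur, except with probability $\exp(-mn^{1/4}/8)$. Apply this to a $1/(4\sqrt n)$-net of the sphere with at most $(12\sqrt n)^m$ points. The failure probability is at most $\exp(-m)$ for large $n$. By (b), moving to the nearest net point changes $A^\top y$ by at most $1/2$ in norm. Hence at most $H^2\le m$ coordinates change by more than $1/(2H)$. $\square$

From now on $A$ satisfies Lemma 3.3. Unless stated otherwise, $n\ge n_1$ with $n_1$ large. Then $nI/2\preceq AA^\top\preceq2nI$ and $\delta_{3s}\le1/2$, and Lemma 2.6 applies once $c_1$ is small. In the lemmas below, constants depend only on $q,\alpha,K$ and indicated subscripts. In particular, they do not depend on $c_1$ or $n_1$.

The first step is to show that the iteration nearly decouples into scalar iterations.

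**Lemma 3.4.** *Consider a step $z\mapsto z^+$ at a coarse scale. Let $T\supset S$, $|T|\le p$, and $|z_i|\le R$ for $i\notin T$. For a suitable $C_R\ge1$, suppose that*

$$
\beta:=\delta_{2p}+C_R\big(\sqrt{\Phi(z)/N}+n^{-1/2}\big)\le1/10 .
$$

*Put $Y=1+\|u_S^+\|$. Then $\|y^+\|\le2Y$, $\|h_T^+\|\le4nY$, and*

$$
\|u_V^++h_T^+/n\|\le4\beta Y\qquad\text{for all }V\supset T\text{ with }|V|\le2p. \tag{3.1}
$$

*Proof.* Eliminating the coordinates outside $T$ gives

$$
My^+=-A_Th_T^++e/\epsilon,\qquad M=\mu I+\sum_{i\notin T}d(z_i)a_ia_i^\top .
$$

For $i\notin T$ we have $0\le d(z_i)-1\le C_R\pi_i$, where $\pi_i=\min\{1,\phi(z_i)\}$. The vector $(\pi_i)_{i\notin T}$ is a convex combination of indicators of sets with at most $\lceil\Phi\rceil$ elements. Lemma 3.3(a) and $\chi_j\le2\sqrt{Nj}/m$ therefore give

$$
\Big\|\sum_{i\notin T}\pi_ia_ia_i^\top\Big\|\le C\big(n\sqrt{\Phi/N}+\sqrt n\big).
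$$

Together with Lemma 3.3(b), this shows $\|M-nI\|\le\omega n$, where $\omega=\beta-\delta_{2p}$. With $\bar y=1+\|y^+\|$ we obtain

$$
ny^+=-A_Th_T^++f,\qquad\|f\|\le\omega n\bar y. \tag{3.2}
$$

In particular, $\|h_T^+\|\le2n\bar y$. Applying $A_V^\top$ to (3.2) gives $\|u_V^++h_T^+/n\|\le2\beta\bar y$.

For $i\in T\setminus S$, the numbers $h_i^+=d(z_i)u_i^+$ and $u_i^+$ have the same sign. Hence $\|h_T^+\|/n\le\|u_S^+\|+2\beta\bar y$. Substituting this into (3.2) gives $\bar y\le1.1Y+3.2\beta\bar y$. So $\bar y\le2Y$, and all claims follow. $\square$

In the rest of this subsection we assume the hypotheses of Theorem 3.2(i). By (2.5), Lemma 2.5 applies to all admissible starts with a common $\bar E$. Let $\tau$ be the scale it provides.

**Lemma 3.5.** *If $\epsilon_*\ge\tau$, then $E_k\le C_3N/L$ for all $k$.*

*Proof.* Note that $ns\le N/L$. The bound for $E_0$ follows from (2.5) and admissibility. By (2.3), it remains to consider a drop $k+1$.

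Let $z=x^{(k)}/\epsilon_k$ and $z'=x^{(k+1)}/\epsilon_{k+1}$. Then $z_i'=d(z_i)v_i$ for some $v$ in the range of $A^\top$. Since $d\ge1$, we have $r(v)_m\le r(z')_{s+1}=1/\alpha$. Lemma 3.3(c) now gives $\|v\|^2\le CnH^2=CN/L$. Choose $R>0$ with $\phi(R)=4/\alpha^2$. Then

$$
\sigma_s(z')^2\le\sum_i\min\{z_i'^2,\alpha^{-2}\}\le d(R)^2\|v\|^2+\alpha^{-2}\Big(t+\frac{\Phi(z)}{\phi(R)}\Big)\le\frac{CN}L+\frac{\Phi(z)}4 .
$$

By (2.5) and Lemmas 2.5(a) and 2.6, $E_{k+1}\le E_k/2+CN/L$. Induction completes the proof. $\square$

The next lemma is where the doubly exponential growth of the true entries enters. Superscripts without parentheses denote iterates at one fixed scale.

**Lemma 3.6.** *Let $Y_l=1+\|u_S^l\|$, and suppose that $\xi^l=u_S^l+h_S^l/n$ satisfies $\|\xi^l\|\le4\beta Y_l$ for $1\le l\le j$. Let $G\ge2$ and an integer $P\ge1$ satisfy*

$$
G^{(2-q)^P-1}\ge n,\qquad\kappa:=12\beta\sqrt{P+1}\le1/2 .
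$$

*Then, for every integer $a\ge0$ with $aP<j$,*

$$
Y_j\le\kappa^a\max_{1\le l\le j}Y_l+10G\sqrt t .
$$

*Proof.* Fix $i\in S$ and $P<k\le j$. From $z_i^l=d(z_i^{l-1})u_i^l$ we get

$$
u_i^l\big(1+d(z_i^{l-1})/n\big)=z_i^o/n+\xi_i^l. \tag{3.3}
$$

Put $g=|z_i^o|/(4n)$ and $\eta_i=\max_{k-P\le l\le k}|\xi_i^l|$. We claim that $|u_i^k|\le3\eta_i+4G$. This is immediate from (3.3) if $g\le\max\{\eta_i/2,G\}$.

Otherwise, for $k-P\le l\le k$, the right side of (3.3) has modulus between $2g$ and $6g$. Hence $|z_i^l|\ge g\min\{d(z_i^{l-1}),n\}$. Starting from $|z_i^{k-P}|\ge g$ and using $d(z)\ge|z|^{2-q}$, induction gives

$$
d(z_i^{k-1})\ge\min\{g^{(2-q)^P},\,gn\}=gn .
$$

Then (3.3) gives $|u_i^k|\le6$, which proves the claim.

Since $\sum_i\eta_i^2\le\sum_{l=k-P}^k\|\xi^l\|^2$, the claim implies $Y_k\le\kappa\max_{k-P\le l\le k}Y_l+5G\sqrt t$. Thus $\bar Y_k=\max_{k\le l\le j}Y_l$ satisfies $\bar Y_{k+P}\le\kappa\bar Y_k+5G\sqrt t$. Apply this $a$ times. $\square$

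We now show that the energy becomes small before many false entries have grown. Put

$$
\gamma=n^{-(1-\theta)/2}+\sqrt{c_1},
$$

which we may assume to be at most one.

**Lemma 3.7.** *At a coarse scale, let $r(z^0)_{2s+1}\le1/\alpha$ and $E(z^0)\le C_3N/L$. After $j_*=\lceil L^2\rceil$ steps at this scale,*

$$
E(z^{j_*})\le C_4\gamma^qn^{1-\theta}H^2. \tag{3.4}
$$

*Proof.* By (2.3) and Lemma 2.6, $\Phi(z^j)+|E(z^j)|\le CN/L$ for all $j$. Using (2.3) again with $\|\phi'(z)\|^2\le t+2\Phi(z)$, we get $\|u^j\|^2\le CN/L$ for $j\ge1$. Therefore $\|y^j\|\le CH$ and $Y_j\le CH$.

Put $\ell=\lceil m/L^2\rceil$ and $T_j(R)=S\cup\{i:|z_i^j|>R\}$ for integers $R\ge1$. Suppose that $|T_{j-1}(R)|\le R\ell$. Since $\chi_{2R\ell}\le C_R/L$, Lemma 3.4 applies to step $j$ with $\beta\le C_RL^{-1/2}$, provided $n$ is large in terms of $R$. In particular,

$$
\|u_U^j\|\le C_RL^{-1/2}Y_j\qquad\text{if }U\cap T_{j-1}(R)=\emptyset\text{ and }|U|\le\ell. \tag{3.5}
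$$

*Step 1: a bounded number of iterations.* The right side of (3.5) is at most $C_R\sqrt\ell$. So all but at most $\ell$ indices outside $T_{j-1}(R)$ have $|u_i^j|\le C_R$, and hence $|z_i^j|\le d(R)C_R$. It follows that $|T_j(R')|\le R'\ell$ for some $R'>R$ depending only on $R,q,\alpha,K$.

Let $P_0$ be the least integer with $(2-q)^{P_0}\ge1+4/\theta$. Starting from any integer $R\ge\max\{3,1/\alpha\}$, repeat the preceding argument $3P_0$ times. This gives a constant $R$, fixed from now on, such that

$$
|T_j(R)|\le R\ell\qquad(0\le j\le3P_0).
$$

*Step 2: few further entries become large.* We show by induction that $|T_j(R)|\le(R+1)\ell$ for $j\le j_*$. Let $j>3P_0$ and assume this for all smaller indices. Then (3.1) holds in steps $1,\dots,j$ with $\beta\le CL^{-1/2}$. Lemma 3.6 with $G=n^{\theta/4}$, $P=P_0$, and $a=3$, together with $\sqrt t\le Hn^{-\theta/2}$, gives

$$
Y_j\le CHL^{-3/2}+10Hn^{-\theta/4}\le CHL^{-3/2}.
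$$

Every $i\in T_j(R)\setminus T_{j-1}(R)$ has $|u_i^j|>R/d(R)$. By (3.5), any set of at most $\ell$ such indices in fact has at most $CH^2L^{-4}\le C\ell L^{-3}$ elements. For large $n$ this is less than $\ell$, so it bounds the number of all such indices. Over at most $j_*$ steps, the total is at most $C\ell/L\le\ell$. This closes the induction.

*Step 3: decay.* Apply Lemma 3.6 with $j=j_*$, $G=2$, and the least permitted $P$, which is $O(\log L)$. For large $n$ we have $\kappa\le1/2$ and $\lceil L\rceil P<j_*$. Hence

$$
Y:=Y_{j_*}\le C2^{-L}H+20\sqrt t\le C\gamma Hn^{-\theta/2}.
$$

Let $T=T_{j_*-1}(R)$, so that $|T|\le CH^2$. By Lemma 3.4,

$$
E(z^{j_*})\le\frac{d(R)^2}2\|u^{j_*}\|^2+\frac1q\|h_T^{j_*}\|_q^q+\frac12\|y^{j_*}\|^2\le CnY^2+CH^{2-q}(nY)^q .
$$

Since $q(1-\theta/2)=1-\theta$, this proves (3.4). $\square$

The last lemma shows that the algorithm cannot stall at this energy level.

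**Lemma 3.8.** *If $c_1$ is small and $n_1$ is large, every fixed point at a coarse scale with $E(z)\le C_4\gamma^qn^{1-\theta}H^2$ has $r(z)_{s+1}<1$.*

*Proof.* Lemma 2.6 and $\|u\|^2\le t+2\Phi$ give

$$
\Phi/n+\|y\|^2\le C\gamma^qn^{-\theta}H^2 .
$$

Let $J=\{i\notin S:|z_i|\ge1\}$. Distinguishing whether or not $|z_i|\le n^{1/(2-q)}$, and using $u_i=\phi'(z_i)$, we find

$$
u_i^2+\phi(z_i)/n\ge cn^{-\theta},\qquad(u_i+z_i/n)^2\ge cn^{-\theta}\qquad(i\in J). \tag{3.6}
$$

If $J'\subset J$ and $|J'|\le H^2$, then $\|u_{J'}\|\le C\|y\|$ by Lemma 3.3(a). Summing the first inequality in (3.6) gives $|J'|\le C\gamma^qH^2$. For small $\gamma$ this is less than $\lfloor H^2\rfloor$, so $|J|\le C\gamma^qH^2$.

Suppose that $r(z)_{s+1}\ge1$. Then $T=S\cup J$ has $p>s$ elements, and $|J|\ge p/2$. Since $p\le C\gamma^qm/L$, the number $\chi_{2p}$ is small when $\gamma$ is small. Thus Lemma 3.4 applies with $R=1$, $z^+=z$, $Y\le2\sqrt t$, and $\beta^2\le C(\chi_p+n^{-\theta})$. By (3.1) and the second inequality in (3.6),

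$$
p\,n^{-\theta}\le Ct(\chi_p+n^{-\theta}).
$$

Now use $t\chi_p/p\le\chi_t$ and $t\le c_1m/(n^\theta L)$ to obtain

$$
1\le C\big(n^\theta\chi_t+t/s\big)\le Cc_1\big(4+\log(1/c_1)\big).
$$

This is false for small $c_1$. $\square$

*Proof of Theorem 3.2(i).* First let $n\ge n_1$, and suppose that $\epsilon_*\ge\tau$. We choose a point $z^0$ at scale $\epsilon_*$ as follows.

If there are finitely many drops, take the iterate at the last drop, or $x^{(0)}$ if there is none. All later steps of the algorithm are then made at this scale. If there are infinitely many drops, take a limit point along the drops. It is a fixed point with $r(z^0)_{s+1}=1/\alpha$.

In both cases $z^0$ satisfies the hypotheses of Lemma 3.7, by Lemma 3.5. In both cases its orbit accumulates at a fixed point $z$ with $r(z)_{s+1}\ge1/\alpha>1$. By monotonicity of the energy and (3.4), this contradicts Lemma 3.8. Therefore $\epsilon_*<\tau$, and Case 1 in the proof of Theorem 2.3 gives (2.2).

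Now let $n<n_1$. Take $\ell=\lfloor c'm\rfloor$, where $c'=c'(n_1)$ is so small that Lemma 3.3(a) gives $\delta_{2\ell}\le1/2$. Decreasing $c_1$ does not affect the choice of $n_1$, so we may assume $\ell\ge2s$. Both $\|A\|$ and $N/\ell$ are bounded in terms of $n_1$. Theorem 2.3 then applies after a final decrease of $c_1$. $\square$

### 3.2. Stagnation above the threshold

We construct a local minimizer with exactly $s+1$ large false entries. The penalty on $S$ is linearized first, and $x^o$ is chosen afterward.

Fix $S$ with $|S|=t$. Put $\zeta=\phi'(1/4)$ and $\psi(z)=\phi(z)+(|z|-1/2)_+^2$. Then $\psi(z)\ge cz^2$, $\psi''\le3$ almost everywhere, and $|\psi'(z)|\ge c$ for $|z|\ge1/2$. For $J\subset S^c$ with $|J|=s+1$, define

$$
F_J(h)=\zeta\sum_{i\in S}h_i+\sum_{i\in J}\phi(h_i)+\sum_{i\notin S\cup J}\psi(h_i).
$$

**Lemma 3.9.** *Under the hypotheses of Theorem 3.2(ii), $F_J(h)$ attains its minimum over all such $J$ and all $h\in\ker A$. With $T=S\cup J$, every minimizing pair satisfies*

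$$
\|h_{T^c}\|^2\le Cnt,\qquad|h_i|<1/2\quad(i\notin T),\qquad|h_j|>1/\alpha\quad(j\in J).
$$

*Proof.* On $\ker A$ we have $\|h_T\|\le C\sqrt n\|h_{T^c}\|$. Hence $F_J(h)\ge c\|h_{T^c}\|^2-C\sqrt{nt}\,\|h_{T^c}\|$. A minimizer therefore exists. Comparison with $h=0$ gives $\|h_{T^c}\|^2\le Cnt$ and $\|h_T\|^2\le Cn^2t$. By optimality, $u:=\nabla F_J(h)=A^\top y$ for some $y$.

Fix $i\notin T$ and $j\in J$, and let $J'=J\cup\{i\}\setminus\{j\}$. For $a\in\mathbb R$, let $w$ have entries $w_i=a$, $w_j=-h_j$, and zero elsewhere. Put $f=-A^\dagger Aw$. Then $w+f\in\ker A$, so

$$
\langle u,f\rangle=-au_i+h_ju_j,\qquad\|f\|^2\le C(a^2+h_j^2)/n .
$$

We have $F_{J'}(h+w)-F_J(h)\le|a|^q/q-\phi(h_j)$ and $h_ju_j-\phi(h_j)\le1/q$. The gradient $\nabla F_{J'}(h+w)$ differs from $u$ only in coordinates $i$ and $j$, by at most $1+|u_i|$ in each. Minimality and Taylor's inequality now give

$$
0\le F_{J'}(h+w+f)-F_J(h)\le\frac{|a|^q}q-au_i+C(1+u_i^2)+C\,\frac{a^2+h_j^2}n .
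$$

Choose $a=nu_i/(2C)$. For large $n$ we obtain $nu_i^2\le C((n|u_i|)^q+1+h_j^2/n)$. By Young's inequality,

$$
u_i^2\le C_5\big(n^{-\theta}+h_j^2/n^2\big)\qquad\text{for all }i\notin T,\ j\in J. \tag{3.7}
$$

We use (3.7) twice. First choose $j$ with $|h_j|$ smallest. Then $u_i^2\le C(n^{-\theta}+t/s)$ for all $i\notin T$. Since $u_i=\psi'(h_i)$, this forces $|h_i|<1/2$ when $c_1$ is small and $n_1$ is large.

Next, $\|y\|\ge\|u_S\|/2=\zeta\sqrt t/2$ and $|T|<m$. By Lemma 3.3(c), some $i\notin T$ has $u_i^2\ge\zeta^2tL/(16m)$. For large $C_*$ this is at least $2C_5n^{-\theta}$. Then (3.7) gives $h_j^2\ge n^{2-\theta}>\alpha^{-2}$ for every $j\in J$. $\square$

*Proof of Theorem 3.2(ii).* Let $(J,h^*)$ be a minimizing pair. Define $z^*$ to be $1/4$ on $S$ and $h^*$ outside $S$. Put $x^o=z^*-h^*$ and $b=Ax^o=Az^*$. Then $x^o$ is supported on $S$. The start $x^{(0)}=z^*$, $\epsilon_0=1$ is admissible, because $|J|\le2s$, $\|z^*_{J^c}\|_\infty<1/2$, and $\|z^*_{J^c}\|^2\le Cnt\le N/L$.

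The point $z^*$ lies in the interior of the closed set

$$
\Omega=\{z:\ |z_i|\le1/2\text{ for }i\notin J,\quad|z_j|\ge1/\alpha\text{ for }j\in J\}.
$$

Write $Q(z)=\sum_i\phi(z_i)$. For $z\in\Omega$,

$$
Q(z)-Q(z^*)=\big[F_J(z-x^o)-F_J(h^*)\big]+\sum_{i\in S}\big[\phi(z_i)-\phi(1/4)-\zeta(z_i-1/4)\big].
$$

If $Az=b$, all brackets are nonnegative, since $\phi$ is strictly convex on $[-1/2,1/2]$. If also $z\in\partial\Omega$, at least one bracket is positive, by strict convexity or by Lemma 3.9. Hence $\|Az-b\|$ is bounded away from zero on the compact set $\{z\in\partial\Omega:Q(z)\le Q(z^*)\}$. For all sufficiently small $\lambda$, it follows that $E>E(z^*)$ on $\partial\Omega$ at scale one.

Along the segment between consecutive iterates, the energy never exceeds its value at the earlier iterate. So a step at scale one cannot cross $\partial\Omega$. Inside $\Omega$ we have $\alpha r(z)_{s+1}\ge1$, so the scale remains one. By induction, $x^{(k)}\in\Omega$ and $\epsilon_k=1$ for all $k$. Finally, $\|x^{(k)}-x^o\|\ge\|x_J^{(k)}\|\ge\sqrt{s+1}$. $\square$

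## 4. Unconstrained $\ell_q$ minimization for low-rank matrix recovery

The argument for Theorem 2.2 also improves [13, Theorem 3.6], the matrix version of (1.2). For a matrix $X$, let $r(X)$ be its vector of singular values, and let $\sigma_s(X)$ be its Frobenius distance from the matrices of rank at most $s$. Algorithm 3.1 of [13] starts from $\mathcal A(X^{(0)})=b$ and solves

$$
q\lambda X^{(k+1)}\big((X^{(k)})^\top X^{(k)}+\epsilon_k^2I\big)^{q/2-1}+\mathcal A^*\big(\mathcal A(X^{(k+1)})-b\big)=0,
$$

with the same update of $\epsilon_k$ as in Algorithm 2.1.

**Theorem 4.1.** *Let $0<q\le1$, $\operatorname{rank}X^o\le s$, and $b=\mathcal A(X^o)+e$. Suppose that $\mathcal A$ has restricted isometry constant less than one on matrices of rank at most $2s$. Then every output satisfies*

$$
\|X^*-X^o\|_F\le C\big(\lambda^{1/(2-q)}+\|e\|+\sigma_s(X^*)\big),
$$

*where $C$ depends only on $\mathcal A,s,q,\alpha$ and an upper bound for $\|X^{(0)}\|_F/\epsilon_0$.*

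*Proof.* Define the scaled variables as before, with $U=\mathcal A^*(y)$ and penalty $Q(Z)=\sum_i\phi(r(Z)_i)$. The gradient of $Q$ is $ZW$, where $W=(I+Z^\top Z)^{q/2-1}\preceq I$. It has spectral norm at most one, so $Q$ is Lipschitz.

A step satisfies $U^+=Z^+W$. The function $M\mapsto\operatorname{tr}(I+M)^{q/2}$ is concave on positive semidefinite matrices. As in [13, Lemmas 3.3 and 3.4], this gives

$$
E(Z)-E(Z^+)\ge\frac12\operatorname{tr}\big((Z^+-Z)W(Z^+-Z)^\top\big)\ge\frac12\|U^+-\nabla Q(Z)\|_F^2,
$$

which is (2.3). Apply restricted isometry to the difference between $Z^o$ and a best rank-$s$ approximation of $Z$. At coarse scales this gives $\|Z-Z^o\|_F\le C(1+\mu\|y\|+\sigma_s(Z))$, and hence (2.6). When $\epsilon_*>0$, every output is a fixed point [13, Theorem 3.1].

The proofs of Lemma 2.5 and Theorem 2.2 use only these facts and scalar bounds that apply equally to singular values. They therefore give the stated estimate. $\square$
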